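# Any-Order FutureFill: The Cost of Generation Order in Convolutional Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional sequence model can generate $L$ tokens from left to right in quasilinear time. For general generation orders, the best known cost is about $\sqrt L$ per token. We determine the cost of *every* order up to logarithmic factors. It is governed by the doubling constant $\kappa$ of the order, the largest ratio $|A-A|/|A|$ over sets $A$ of consecutively generated positions. If the order is known in advance, the optimal latency per token is $\tilde\Theta(\kappa)$. If the order is chosen during generation, a single algorithm that knows nothing about it spends amortized time $\tilde O(\kappa^2)$ per token, and we prove that the exponent 2 is optimal. The algorithms are exact for all filters. The lower bounds count arithmetic operations, are unconditional, and hold for almost every filter even with unlimited preprocessing.

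## 1 Introduction

Long convolutions are an alternative to attention that can be trained in near-linear time with the FFT [2, 18]. Generation is harder, because each input becomes available only after the preceding output. Agarwal et al. [1] address this with FutureFill, which computes in one batch the effect of past tokens on upcoming positions. Their Epoched-FutureFill produces $L$ tokens in time $O(L^{3/2}\sqrt{\log L})$, and their Continuous-FutureFill in time $O(L\log^2L)$.

The quasilinear bound relies on two properties of left-to-right generation: the upcoming positions are known, and they form an interval. Many generative models have neither property. They sample in random or partly random orders [3, 23], or let their own predictions select the next position [7, 15]. The epoch method still applies to them, at about $\sqrt L$ operations per token [19]. This leaves two questions. Which orders admit fast generation? Does the order have to be known beforehand?

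We answer both in terms of one quantity. Let $\pi_t$ be the position generated in round $t$, and define the **doubling constant** of the order by

$$\kappa(\pi)=\max_I\frac{|\pi(I)-\pi(I)|}{|I|},$$

where $I$ ranges over intervals of rounds. It lies between $1$ and $\sqrt{2L}$. Our results concern two settings.

1. **Generation in a Known Order.** Every order can be generated with $\tilde O(\kappa)$ operations in each round (Theorem 2). Conversely, for every individual order, every algorithm spends $\Omega(\kappa)$ operations in some round (Theorem 5). The optimal total cost of each order is determined in the same way.

2. **Generation in an Adaptive Order.** Suppose that $\pi_t$ is revealed only in round $t$. One algorithm, which is not told $\kappa$, handles every order in amortized time $\tilde O(\kappa^2)$ per token (Theorem 4). Thus any order that admits polylogarithmic latency when announced can be generated in quasilinear time without being announced. The square is necessary: for all $\kappa$ up to a fixed power of $L$, there are orders of doubling constant $O(\kappa)$ that force $\Omega(\kappa^2)$ operations per token (Theorem 7).

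The table lists arithmetic operations per token, without constant factors.

| Method | Orders | Cost | Lower bound |
|---|---|---|---|
| Direct summation | all | $L$ | |
| Continuous-FutureFill [1] | left to right | $\log^2L$ | |
| Epochs [1, 19] | all | $\sqrt{L\log L}$ | $\sqrt L$, worst request sequence [11] |
| Scheduled-FutureFill (this paper) | all, known | $\kappa\log^4L$ | $\kappa$, each order |
| Adaptive-FutureFill (this paper) | all, unknown | $\kappa^2\log^6L$ | $\kappa^2$, worst order given $\kappa\le L^{c}$ |

Token values arrive online in both settings, so the gap between $\kappa$ and $\kappa^2$ comes entirely from not knowing the positions. It implies that no adaptive algorithm is within a subpolynomial factor of the best algorithm for each order (Corollary 12).

### 1.1 Related Work

**Online convolution.** Quasilinear left-to-right algorithms go back to Fischer and Stockmeyer [10]. Gardner [12] spreads the work evenly over time, van der Hoeven [13] improves the logarithmic factors, and Clifford and Jalsenius [8] prove a logarithmic cell-probe lower bound. The application to sequence models is due to [1] and, independently, to Oncescu et al. [17]. We use the dyadic decompositions of time from this literature.

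**Dynamic convolution.** The closest results allow arbitrary updates and queries. Reif and Tate [19] achieve $O(\sqrt{L\log L})$ operations per request. Frandsen, Hansen and Miltersen [11] prove an $\Omega(\sqrt L)$ bound in algebraic models in which both factors may be updated. These results concern the worst request sequence. They do not give the cost of a particular sequence or the value of knowing it. The latter question is analogous to dynamic optimality for search trees [21].

**Techniques.** Proposition 1 is a transposed form of the hashing method for sparse convolution used by Chan and Lewenstein [6]. The analysis of Adaptive-FutureFill adapts the proofs of Ruzsa's triangle inequality and covering lemma [22, Ch. 2]. Theorem 5 applies the classical transcendence-degree method [5, Ch. 5] to windows of time. That bound also holds for known orders, so it cannot separate the two settings, and Theorem 7 needs a different argument. Its construction uses digit counting in the style of Salem and Spencer [20], and sets with complementary supports as in Cohn, Kleinberg, Szegedy and Umans [9].

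## 2 Setting

**Notation.** We write $[L]=\{1,\dots,L\}$ and $A-B=\{a-b:a\in A,\ b\in B\}$. Intervals consist of integers, and $\log$ has base 2. Positions lie in $[0,N)$, and $\tilde O$ hides powers of $\log N$.

**Any-Order Convolution.** An *order* is a sequence $\pi_1,\dots,\pi_L$ of $L\ge2$ distinct positions. A *filter* is a function $\phi:(-N,N)\to\mathbb R$. In round $t$ the algorithm is given $\pi_t$, must output

$$\hat y_t=\sum_{s<t}\phi(\pi_t-\pi_s)\,u_s,\tag{1}$$

and then receives $u_t\in\mathbb R$. A *scheduled* algorithm knows the whole order from the start. An *adaptive* algorithm knows only $\pi_1,\dots,\pi_t$ in round $t$.

Generating a whole sequence is the case $N=L$. An $n\times n$ image is covered by the map $(i,j)\mapsto i+2nj$, which keeps distinct differences distinct and has $N=2L$.

**Doubling.** A *window* is an interval $I\subseteq[L]$ of at least two rounds. Put

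$$D(I)=|\pi(I)-\pi(I)|,\qquad \kappa(\pi)=\max_I\frac{D(I)}{|I|},\qquad \Delta(\pi)=\max_{\mathcal I}\sum_{I\in\mathcal I}D(I),$$

where $\mathcal I$ ranges over families of disjoint windows. Then $L\le\Delta\le\kappa L$. Since $D(I)\le\min(|I|^2,2N)$, we also have $\kappa\le\sqrt{2N}$.

**Model of Computation.** An *operation* computes $\lambda v+\mu v'$. The operands $v,v'$ are zero, inputs already received, or earlier results. The real coefficients $\lambda,\mu$ and the choice of operands may depend arbitrarily on the filter and on the known part of the order. Memory is unlimited. Randomized algorithms are allowed but must always be correct.

Lower bounds in this model also cover straight-line programs that multiply and divide. Differentiating such a program at a generic input replaces each instruction by one operation and preserves the linear outputs (1). For upper bounds we also report *time*, which includes all index computations on a RAM with unit-cost real arithmetic.

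A filter is *generic* if its entries are algebraically independent over $\mathbb Q$. A filter drawn from any distribution with a density is generic with probability one.

### 2.1 Any-Order Convolutions in Sequence Generation

Equation (1) is a convolution masked by the generation order. Such masks are used for short convolutions in [14] and for attention in [24]. In a deep network built from these layers and position-wise maps, the activations at a position never change once it has been generated. Each layer and channel is then an instance of (1), and our algorithms apply to each separately.

The following examples are verified in Appendix A.1.

| Order | Doubling constant |
|---|---|
| Left to right, raster scan, fixed stride modulo $L$, bit reversal | $O(1)$ |
| $m$ left-to-right cursors taking turns | $O(m)$ |
| Consecutive blocks of length $B$, in any order inside each block | $O(\sqrt B)$ |
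| Uniformly random order (in expectation), square spiral on an image | $\Theta(\sqrt L)$ |

## 3 Efficient Any-Order Convolutions using FutureFill

We first extend FutureFill from intervals to sets. Let $U$ be a set of generated positions, and let $u(a)$ be the input received at $a\in U$. For a set $Q$ of positions, define

$$[\mathrm{Fill}(U,Q)]_q=\sum_{a\in U}\phi(q-a)\,u(a),\qquad q\in Q.$$

This involves $|Q-U|$ filter entries, and it can be computed at about that cost.

**Proposition 1.** *$\mathrm{Fill}(U,Q)$ can be computed with $O(|Q-U|\log^3N)$ operations, after a preparation that takes expected time $\tilde O(|Q-U|)$ and does not use the inputs.*

*Proof.* We use the theorem of Bringmann, Fischer and Nakos [4]: the convolution of two nonnegative integer vectors of length $N$, given sparsely and with polynomially bounded entries, can be computed in time $k\cdot\mathrm{polylog}\,N$, where $k$ is the number of nonzero output entries. This yields the set $E=Q-U$ in time $\tilde O(|E|)$.

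Say that a prime $p$ *isolates* $d\in E$ if no other element of $E$ is congruent to $d$ modulo $p$. There are $\Omega(R/\log R)$ primes in $[R,2R]$. At most $\log(2N)/\log R$ of them divide a given nonzero difference of two elements of $E$. Hence, for a suitable $R=O(|E|\log N)$, a random prime in this range isolates a given $d$ with probability at least $3/4$.

By Markov's inequality, the prime isolates at least half of any given subset of $E$ with probability at least $1/2$. Repeated sampling therefore partitions $E$ into $O(\log N)$ parts, each isolated by one prime.

Let $E'$ be a part with prime $p$. Define $f:\mathbb Z_p\to\mathbb R$ by $f(d\bmod p)=\phi(d)$ for $d\in E'$, and $f=0$ elsewhere. Let $v(j)$ be the sum of $u(a)$ over $a\in U$ with $a\equiv j\pmod p$. For $q\in Q$, every difference $q-a$ lies in $E$. By isolation, the cyclic convolution of $f$ and $v$ at $q\bmod p$ equals

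$$\sum_{a\in U:\ q-a\in E'}\phi(q-a)\,u(a).$$

The FFT computes this convolution with $O(|E|\log^2N)$ operations. Adding the results over the parts gives $\mathrm{Fill}(U,Q)$. ∎

### 3.1 Scheduled-FutureFill: Generation in a Known Order

For $j,a\ge0$ let $I_{j,a}=(a2^j,(a+1)2^j]\cap[L]$. A *tile* is a triple $(j,a,b)$ with

$$b\ge a+2,\qquad \lfloor b/2\rfloor\le\lfloor a/2\rfloor+1,\qquad I_{j,b}\ne\emptyset.$$

In particular $b\le a+3$. A tile accounts for the effect of the rounds in $I_{j,a}$ on those in $I_{j,b}$.

> **Algorithm 1: Scheduled-FutureFill**
>
> **Input:** filter $\phi$ and order $\pi$. Set the cache $C$ to zero.
> 1. For each tile $(j,a,b)$, prepare $\mathrm{Fill}(\pi(I_{j,a}),\pi(I_{j,b}))$. Schedule its operations, followed by the addition of its result to $C$, evenly over the rounds of $I_{j,a+1}$.
> 2. In round $t$, perform the scheduled operations and output $C(\pi_t)+\phi(\pi_t-\pi_{t-1})u_{t-1}$. In round 1, output $0$.

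**Theorem 2.** *Algorithm 1 computes (1) with $O(\kappa(\pi)\log^4N)$ operations in each round and $O(\Delta(\pi)\log^4N)$ operations in total. Its expected total time, including preparation, is $\tilde O(\Delta(\pi))$.*

*Proof.* Let $t-s\ge2$, and let $g_j$ be the difference between the indices of the level-$j$ intervals containing $t$ and $s$. We have $g_0\ge2$, and $g_j=0$ for large $j$. Also, $g_{j+1}\ge2$ implies $g_j\ge2$. So exactly one $j$ satisfies $g_j\ge2>g_{j+1}$, and $(s,t)$ belongs to exactly one tile. That tile starts after round $s$ and finishes before round $t$. Pairs with $t-s=1$ are handled directly. This proves correctness.

A tile $(j,a,b)$ costs $O(D(I)\log^3N)$, where $I=I_{j,a}\cup\dots\cup I_{j,a+3}$. This cost is spread over $2^j$ rounds, and $D(I)\le4\cdot2^j\kappa$. At most two tiles of each level are active in a round, which gives the first bound.

For fixed $j$ and fixed $a\bmod4$, the windows $I$ are disjoint. Each level therefore costs $O(\Delta\log^3N)$. Preparation times are summed in the same way. ∎

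### 3.2 Adaptive-FutureFill: Generation in an Unknown Order

When the order is unknown, the algorithm must guess which positions to fill. Fix a set $U$ of $k$ generated positions, and suppose that the positions of an unknown set $Q$ are requested one at a time. If $|Q-U|$ is small, the translates $q-U$ overlap heavily. Their overlaps are given by the autocorrelation of $U$:

$$\rho(z)=|\{(a,a')\in U^2:a-a'=z\}|,\qquad |(q-U)\cap(x-U)|=\rho(q-x).$$

We therefore fill the positions whose translates overlap substantially with those of earlier cache misses. Let $\ell=1+\lfloor\log L\rfloor$. For a set $X$ of positions, define

$$\mathrm{Near}(X)=\Big\{q\in[0,N):\ \sum_{x\in X}\rho(q-x)\ge\frac{k}{2\ell}\Big\}.$$

Since $\rho(0)=k$, we have $X\subseteq\mathrm{Near}(X)$. The next lemma bounds the cost of filling this set.

**Lemma 3.** $|\mathrm{Near}(X)-U|\le2\ell\,|X|\,|U-U|$.

*Proof.* For each $d\in\mathrm{Near}(X)-U$, fix a representation $d=q_d-b_d$ with $q_d\in\mathrm{Near}(X)$ and $b_d\in U$. There are at least $k/(2\ell)$ triples $(x,a,a')\in X\times U\times U$ with $q_d-x=a-a'$. Map each resulting quadruple by

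$$(d,x,a,a')\longmapsto(x,\ a',\ a-b_d)\in X\times U\times(U-U).$$

The image determines $d=x-a'+(a-b_d)$, hence $b_d$, hence $a$. The map is injective, so $|\mathrm{Near}(X)-U|\cdot k/(2\ell)\le|X|\,k\,|U-U|$. ∎

Refilling around all earlier misses after every miss would lose another factor of $\kappa$. We avoid this by keeping the misses in groups that merge like the digits of a binary counter.

> **Algorithm 2: Adaptive-FutureFill**
>
> **Module for a set $U$.** Compute $\rho$. Start with an empty cache and no groups. On a request $q$:
> 1. If $q$ is in the cache, return its value.
> 2. Otherwise set $X=\{q\}$. While some group has size $|X|$, remove that group and merge it into $X$. Then record $X$ as a group.
> 3. Store $\mathrm{Fill}(U,\mathrm{Near}(X))$ in the cache, and return the value at $q$.
>
> **Main loop.** For $t=1,\dots,L$:
> 1. Request $\pi_t$ from each active module, and output the sum of the answers.
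> 2. Receive $u_t$. If $t<L$, let $k$ be the largest power of two dividing $t$. Create a module for $U=\pi((t-k,t])$ that is active in the rounds $(t,t+k]$.

**Theorem 4.** *For every filter and every order, Algorithm 2 computes (1) with $O(\kappa(\pi)^2L\log^6N)$ operations, in expected time $\tilde O(\kappa(\pi)^2L)$.*

*Proof.* The modules active in round $t$ were created at the positive times obtained by setting a suffix of the binary digits of $t-1$ to zero. Their source intervals partition $[t-1]$, as in Continuous-FutureFill. Cached values are exact, so the output is correct.

Consider a module with $|U|=k$ and set of requests $Q$. Its groups partition the earlier misses, and their sizes are distinct powers of two. There are thus at most $\ell$ groups. A new miss $q$ lies outside $\mathrm{Near}(X)$ for every current group $X$, so

$$\sum_{x\text{ an earlier miss}}|(q-U)\cap(x-U)|\le\ell\cdot\frac{k}{2\ell}=\frac k2.$$

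Each miss therefore covers at least $k/2$ elements of $Q-U$ that no earlier miss covered. It follows that there are at most $2|Q-U|/k$ misses.

Each miss belongs to at most $\ell$ recorded groups over time. By Lemma 3,

$$\sum_{X\text{ recorded}}|\mathrm{Near}(X)-U|\ \le\ 2\ell\,|U-U|\sum_X|X|\ \le\ 4\ell^2\,\frac{|U-U|\,|Q-U|}{k}.\tag{2}$$

Here $|U-U|\le\kappa k$ and $|Q-U|\le2\kappa k$. By Proposition 1, the module uses $O(\kappa^2k\log^5N)$ operations. There are at most $L/k$ modules of each size $k$, and at most $\ell$ sizes. This gives the operation count.

For the time bound, $\rho$ is computed in time $\tilde O(|U-U|)$ by [4]. The set $\mathrm{Near}(X)$ is found by adding $|X|$ translates of $\rho$, in time $\tilde O(|X||U-U|)$. Both costs are covered by (2). ∎

The order may depend on the outputs. These are exact, so they reveal nothing about the random primes.

## 4 Lower Bounds for Any-Order Generation

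### 4.1 The Cost of a Known Order

**Theorem 5.** *Let $\phi$ be generic and let $\pi$ be any order. Every algorithm computing (1), scheduled or adaptive, performs at least $D(I)/6$ operations during each window $I$. Hence it performs at least $\Delta(\pi)/6$ operations in total, and at least $\kappa(\pi)/6$ in some round.*

*Proof.* Suppose that it performs $c$ operations during $I$. Set the inputs received before $I$ to zero, so that all earlier results vanish. For $s<t$ in $I$, the coefficient of $u_s$ in $\hat y_t$ is then an integer polynomial in the $2c$ coefficients of these operations.

This coefficient equals $\phi(\pi_t-\pi_s)$. At least $(D(I)-1)/2$ distinct filter entries arise in this way, and they are algebraically independent. Comparing transcendence degrees gives $2c\ge(D(I)-1)/2$. Since $D(I)\ge3$, we obtain $c\ge D(I)/6$. ∎

Theorems 2 and 5 determine the latency and total cost of every known order. In particular, the epoch method is nearly optimal for a random order, even one announced in advance. The calculation is in Appendix A.1.

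**Corollary 6.** *For a generic filter, a uniformly random permutation of $[0,L)$ requires $\Omega(L^{3/2})$ operations in expectation. The same bound holds for the square spiral on an image with $L$ pixels.*

### 4.2 The Cost of an Unknown Order

**Theorem 7.** *There is an absolute constant $a$ such that, for all integers $r\ge2$ and $L\ge r^a$, some distribution on permutations of $[0,L)$ has the following properties.*

1. *Every order in its support has $\kappa(\pi)=O(r)$.*
2. *For every generic filter, every adaptive algorithm performs $\Omega(r^2L)$ operations in expectation. The algorithm may depend on the filter and the distribution.*

The order will be a left-to-right sweep interrupted by short excursions. Some excursions occur only with probability $1/r$. Each of these needs its own filter entries and applies each entry to $r$ inputs. A scheduled algorithm pays about once per entry actually needed. An adaptive algorithm must either prepare for $r$ times as many entries, or pay about $r$ per entry when an excursion occurs.

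The difficulty is to keep all the other differences created by the excursions few in number, in windows of every length. Two lemmas, proved in Appendix A.2, make this possible.

**Lemma 8 (Shapes).** *For every $r\ge2$ there are an integer $W$ with $2r\le W\le r^{O(1)}$ and disjoint sets $\mathcal D,\mathcal P\subseteq[0,W)$, with $|\mathcal D|\ge W/2$ and $|\mathcal P|\le W/r$, such that the following holds. For each $d\in\mathcal D$ there is a set $Y_d$ of $r$ integers with $Y_d\subseteq[0,W)$, $d+Y_d\subseteq[0,W)$, and*

$$d+y-y'\in\mathcal P\qquad\text{for all distinct }y,y'\in Y_d.$$

**Lemma 9 (Timetables).** *For every $M\ge2$ there are positive integers $H\le M^{O(1)}$ and $g$, and sets $S_i,T_i\subseteq[0,4H)$ for $i\in[M]$, with the following properties. Write $Z_i=S_i\cup T_i$.*

*(a) $\max S_i<\min T_i$, and $|T_i-S_i|=|T_i||S_i|=H$.*

*(b) If $i\ne j$, then $|Z_i-Z_j|\le g/M^2$, and every element of $Z_i-Z_j$ is at distance at least $g$ from every multiple of $4H$.*

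**The Random Order.** Apply Lemma 8. A *type* is a tuple $i=(e,\alpha,\beta,d)$ with

$$e\in[0,r^2),\qquad\alpha,\beta\in[0,r),\qquad d\in\mathcal D.$$

Apply Lemma 9 with $M=r^4|\mathcal D|$, indexing its sets by types. Put

$$\Lambda=4H,\qquad L_0=3r^2\Lambda W\le r^{O(1)}.$$

*Cell* $n$ is the interval of positions $[nW,(n+1)W)$. The order runs through *stages* $n=0,\dots,3r^2\Lambda-1$. Stage $n$ may begin with an excursion of $r$ rounds. It then sweeps the unvisited positions of cell $n$ from left to right. The stages in $[e\Lambda,(e+1)\Lambda)$ form *period* $e$.

Type $i=(e,\alpha,\beta,d)$ makes the following excursions, each in increasing order of position.

- **Write.** For $\sigma\in S_i$, stage $n=e\Lambda+\sigma$ visits the positions
$$\big(n+(r^2+\alpha)\Lambda\big)W+y,\qquad y\in Y_d.$$
- **Read.** For $\tau\in T_i$, stage $n=e\Lambda+\tau$ is a *candidate*. Independently with probability $1/r$, it is *selected* and visits the positions
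$$\big(n+(r^2+r\beta)\Lambda\big)W+d+y,\qquad y\in Y_d.$$

The sets $Z_i$ are disjoint, so a stage has at most one excursion. Excursions occur in the first third of the stages and visit the last two thirds of the cells. The index modulo $\Lambda$ of a visited cell determines the type and the stage, so no cell receives two excursions. The result is therefore a permutation of $[0,L_0)$.

A read position $(\tau,y)$ and a write position $(\sigma,y')$ of the same type differ by

$$\big(\tau-\sigma+(r\beta-\alpha)\Lambda\big)W+d+y-y'.\tag{3}$$

When $y=y'$, we call this difference *private* and denote it by $f(i,\tau,\sigma)$. It is defined whether or not the candidate is selected.

Within one period, all private differences are distinct. Indeed, the residue modulo $W$ determines $d$. Since $0<\tau-\sigma<\Lambda$, the quotient determines $\tau-\sigma$ and $r\beta-\alpha$. These determine the type, and then $\tau$ and $\sigma$ by Lemma 9(a). When $y\ne y'$, the residue of (3) lies in $\mathcal P$, so (3) is not a private difference.

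Call the order *regular* if, for every type and every interval of stages containing $m$ candidates of that type, at most $6m/r+6\log L_0$ of them are selected. A binomial variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$. There are at most $L_0$ types and $L_0^2$ intervals, so the order is regular with probability at least $1-L_0^{-3}$.

**Lemma 10.** *Every regular order has doubling constant $O(r)$.*

*Proof.* Consider a window of $w$ rounds that meets an interval $J$ of $\nu$ stages.

If $\nu\le2$, the window contains at most $2r$ excursion positions. Its sweep positions lie in an interval of length at most $w+2r$. It therefore has at most $2(w+2r)+4rw=O(rw)$ differences.

Now let $\nu\ge3$. Every stage has at least $W-r\ge W/2$ rounds, so $\nu W\le6w$. It suffices to show that there are $O(r\nu W)$ differences. The cells indexed by $J$ form an interval of length $\nu W$. Each position in the window lies in this interval or in its translate by one of at most $2r$ excursion offsets. We distinguish four kinds of pairs.

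*A pair that includes a sweep position, or has equal offsets.* These pairs give at most $(4r+1)\cdot2\nu W$ differences. This case includes two writes, or two reads, of the same type.

*Excursion positions of different types.* If such a pair exists, then $\nu\ge g$ by Lemma 9(b). Fix types $i\ne j$ and a choice of read or write for each. The differences of cell indices then lie in a translate of $Z_i-Z_j$. Each gives fewer than $2W$ differences of positions. The total is at most $4M^2\cdot(g/M^2)\cdot2W\le8\nu W$.

*A read and a write of the same type, with $y\ne y'$.* In (3) there are at most $\nu$ values of $\tau-\sigma$, at most $r^2$ values of $r\beta-\alpha$, and at most $W/r$ residues. Up to sign, this gives at most $r\nu W$ differences.

*A read and a write of the same type, with $y=y'$.* Let $s_i$ and $m_i$ count the write stages and the candidates of type $i$ in $J$. By Lemma 9(a), $s_im_i\le\min(\nu,H)$. The interval $J$ meets at most $\nu/\Lambda+2$ periods, each with at most $r^2W$ types. Hence

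$$\sum_is_im_i\le r^2W(\nu/\Lambda+2)\min(\nu,H)\le3r^2\nu W.$$

Also $\sum_is_i\le\nu$. By regularity, the number of these differences, up to sign, is at most

$$\sum_is_i\Big(\frac{6m_i}{r}+6\log L_0\Big)\le18r\nu W+6\nu\log L_0=O(r\nu W),$$

because $\log L_0=O(\log r)$. ∎

We next bound the cost. The proof measures how well an algorithm has prepared for a candidate by differentiating its computation with respect to the filter.

**Lemma 11.** *Let $\phi$ be generic. A deterministic adaptive algorithm that is correct on all orders performs at least $r^2L_0/96$ operations in expectation on the random order.*

*Proof.* The entries of $\phi$ are algebraically independent. So each partial derivative $\partial/\partial\phi(f)$ on $\mathbb Q(\phi)$ extends to a derivation $\partial_f:\mathbb R\to\mathbb R$, that is, an additive map satisfying the product rule [16, Ch. VIII, §5]. For a real vector $\psi$ indexed by differences, put

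$$\partial_\psi=\sum_f\psi(f)\,\partial_f.$$

This is a derivation with $\partial_\psi\phi(f)=\psi(f)$. For any fixed real number $\lambda$, the condition $\partial_\psi\lambda=0$ is one homogeneous linear equation in $\psi$.

Fix a period $e<r^2$, and let $F$ be its set of private differences. Then

$$|F|=r^2|\mathcal D|H\ge r^2\Lambda W/8.$$

The set $F$ is the disjoint union, over candidates $n=e\Lambda+\tau$ of the period, of the sets $F_n=\{f(i,\tau,\sigma):\sigma\in S_i\}$, where $i$ is the type of $n$.

Let $K_n$ be the space of vectors $\psi$ supported on $F$ such that $\partial_\psi$ annihilates every coefficient used in this period before stage $n$. Let $h_n$ be the dimension of the projection of $K_n$ onto the coordinates $F_n$. Finally, let $c$ be the number of operations in the period.

**Step 1: $\sum_nh_n\ge|F|-2c$ for every outcome.** Consider the vectors $\psi$ supported on $F$ for which $\partial_\psi$ annihilates all $2c$ coefficients of the period. They form a space $K$ of dimension at least $|F|-2c$. This space is contained in every $K_n$, and it embeds in the direct sum of its projections onto the sets $F_n$. Thus $\dim K\le\sum_nh_n$.

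**Step 2: if $n$ is selected, its excursion costs at least $rh_n/2$ operations.** Let $i$ be the type of $n=e\Lambda+\tau$. Let $u_{\sigma,y}$ be the input at the write position $(\sigma,y)$ of type $i$. All these inputs arrive in the current period, before stage $n$. Set every other input to zero, and regard each value as a linear form in the $u_{\sigma,y}$. Apply derivations to linear forms coefficient by coefficient.

Results from earlier periods are now zero. Every value available before stage $n$ therefore has coefficients that are integer polynomials in the coefficients used so far in this period. For $\psi\in K_n$, the derivation $\partial_\psi$ annihilates all these values.

Suppose that the excursion uses $c_n$ operations, and let $V$ be the span of their operands. Then $\dim V\le2c_n$. For each of these operations,

$$\partial_\psi(\lambda v+\mu v')=(\partial_\psi\lambda)v+(\partial_\psi\mu)v'+\lambda\,\partial_\psi v+\mu\,\partial_\psi v'.$$

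By induction, for $\psi\in K_n$ the derivative of every value available during the excursion lies in $V$. This includes its $r$ outputs.

In the output at the read position $(\tau,y)$, the coefficient of $u_{\sigma,y'}$ is $\phi$ evaluated at (3). The vector $\psi$ vanishes there unless $y'=y$. Hence

$$\sum_{\sigma\in S_i}\psi\big(f(i,\tau,\sigma)\big)\,u_{\sigma,y}\in V\qquad\text{for all }\psi\in K_n,\ y\in Y_d.$$

For each $y$, these forms span a space of dimension $h_n$. Different values of $y$ involve disjoint sets of variables. Thus $rh_n\le\dim V\le2c_n$.

**Step 3: averaging.** The algorithm is adaptive, so $h_n$ depends only on the selections made before stage $n$. It is independent of whether $n$ is selected. Steps 1 and 2 give

$$\mathbb E\,c\ \ge\ \sum_n\frac1r\cdot\frac r2\,\mathbb E\,h_n\ \ge\ \frac{|F|}2-\mathbb E\,c.$$

Therefore $\mathbb E\,c\ge|F|/4\ge r^2\Lambda W/32$. Summing over the $r^2$ periods gives $r^2L_0/96$. ∎

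*Proof of Theorem 7.* Choose $a$ so that $L_0\le r^a$ for all $r\ge2$. By fixing random bits, we may assume that the algorithm is deterministic.

First let $L=L_0$, and condition the random order on being regular. Modify the given algorithm so that it switches to direct summation once it has used $L_0^2$ operations, or once the revealed positions are no longer a prefix of a regular order. The modified algorithm is correct on all orders and never uses more than $2L_0^2$ operations. On regular orders it costs at most twice as much as the original.

Irregular orders contribute at most $2L_0^2\cdot L_0^{-3}\le1$ to its expected cost. By Lemma 11, the original algorithm has conditional expected cost at least $(r^2L_0/96-1)/2$. Lemma 10 bounds the doubling constant.

For general $L$, place $\lfloor L/L_0\rfloor$ independent regular copies on consecutive ranges of positions, and then sweep the remainder. Conditioning on earlier copies and setting their inputs to zero shows that each copy costs $\Omega(r^2L_0)$ in expectation.

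It remains to check windows that cross a boundary between ranges. A window of $w\ge L_0/3$ rounds has all its positions in an interval of length at most $w+2L_0\le7w$. A shorter window contains excursions from at most one copy, because the last $L_0/3$ rounds of a copy contain none. The sweep continues across the boundary, so the count in Lemma 10 applies unchanged. ∎

Theorem 7 also shows that the maximum doubling $\kappa$ in Theorem 4 cannot be replaced by the average $\Delta/L$.

**Corollary 12.** *Let $N=L$ and let $\phi$ be generic.*

1. *For an absolute constant $c>0$, there is a distribution on orders, each computable in time $\tilde O(L)$ when known, on which every adaptive algorithm needs $\Omega(L^{1+c})$ operations in expectation.*
2. *Some adaptive algorithm is within a factor $\tilde O(L^{1/4})$ of the optimal scheduled cost on every order.*

*Proof.* For part 1, let $L$ be large and put $r=\lfloor L^{1/(a+2)}\rfloor$. Use Theorem 7 on the first $\lfloor L/r\rfloor$ positions, and sweep the rest. The adaptive cost is $\Omega(rL)$. In a family of disjoint windows, those inside either part contribute $O(L)$ to $\Delta$. At most one window meets both parts, and it contributes at most $2L$. Thus $\Delta=O(L)$, and Theorem 2 applies.

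For part 2, stop a module of size $k$ in Algorithm 2 once its time exceeds $\min(k^2,L\log L)$. Answer its remaining requests by direct summation or by one full FFT convolution, whichever is cheaper. Let $I$ be the window formed by its source rounds and its active rounds. By (2), its cost is at most a polylogarithmic factor times

$$\min\Big(\frac{D(I)^2}{k},\ k^2,\ L\Big)\le D(I)\min\big(\sqrt k,\sqrt{L/k}\big)\le D(I)\,L^{1/4}.$$

Modules of equal size have disjoint windows, so the total is $\tilde O(L^{1/4}\Delta)$. Now apply Theorem 5. ∎

### 4.3 Limitations

Our bounds match only up to logarithmic factors, and the adaptive upper bound is amortized. The constant $a$ in Theorem 7 is large and has not been optimized. We do not know whether $\kappa^2$ remains necessary all the way to $\kappa=L^{1/4}$, where it meets the cost of the epoch method.

The lower bounds concern exact arithmetic with generic filters. Structured filters, approximation or quantization may permit faster generation. The algorithms do not cover bidirectional networks that recompute earlier activations after each token. We report no experiments.

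## 5 Conclusions

The cost of exact generation from a convolutional model is determined by the additive structure of the generation order. An order with doubling constant $\kappa$ has optimal latency $\tilde\Theta(\kappa)$ when it is known. When it is revealed online, $\tilde O(\kappa^2)$ amortized operations per token suffice, and the exponent cannot be lowered. The quasilinear running time of FutureFill therefore extends, through one algorithm, to every order of polylogarithmic doubling. For generic filters, these are exactly the orders that admit polylogarithmic latency with full advance knowledge.

## A Deferred Proofs

### A.1 The Examples and Corollary 6

Let $I$ be a window of $w$ rounds.

**Left to right and raster scan.** In the first case $\pi(I)$ is an interval. In the second it is a union of at most two intervals, or lies in an interval of length $O(w)$. Either way, $D(I)=O(w)$.

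**Fixed stride.** If $\pi_t=bt\bmod L$ with $b$ coprime to $L$, the differences occupy fewer than $2w$ residue classes. Each class has at most two representatives in $(-L,L)$, so $D(I)\le4w$.

**Bit reversal.** Let $k$ be the power of two with $w\le k<2w$. The window lies in two aligned intervals of $k$ rounds. Each is mapped to a $k$-term progression with step $L/k$. Hence $D(I)\le6k\le12w$.

**Cursors.** If $w\ge m$, then $\pi(I)$ is a union of $m$ intervals of length at most $2w/m$, so $D(I)\le4mw$. Otherwise $D(I)\le w^2\le mw$.

**Blocks.** Here $D(I)\le\min(w^2,\,2w+4B)=O(w\sqrt B)$.

**Spiral.** On an $n\times n$ image, there are $\Omega(n)$ disjoint windows that each contain a horizontal and a vertical run of length $\Omega(n)$. Each has $D(I)=\Omega(n^2)$. Thus $\Delta=\Omega(n^3)=\Omega(L^{3/2})$.

**Random order.** Let $L\ge9$, $w=\lfloor\sqrt L\rfloor$ and $m=w(w-1)\le L-3$. There are $m$ ordered pairs of distinct rounds in $I$. Let $\mathcal E$ count the choices of two such pairs $(s,t),(s',t')$ with

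$$\pi_t-\pi_s=\pi_{t'}-\pi_{s'}.$$

If the pairs are different, this is a nontrivial linear equation in at most four positions. It holds with probability at most $1/(L-3)$. Hence $\mathbb E\,\mathcal E\le m+m^2/(L-3)\le2m$.

Cauchy–Schwarz gives $D(I)\ge m^2/\mathcal E$, and Jensen's inequality gives $\mathbb E\,D(I)\ge m/2$. Summing over $\lfloor L/w\rfloor$ disjoint windows yields $\mathbb E\,\Delta=\Omega(L^{3/2})$.

Corollary 6 now follows from Theorem 5. The last row of the table of examples follows from $\Delta/L\le\kappa\le\sqrt{2N}$. ∎

### A.2 Proofs of Lemmas 8 and 9

Both proofs use the Gilbert–Varshamov bound in the following form: there are at least $e^{n/8}$ binary words of length $n$ at pairwise Hamming distance at least $n/4$. To see this, choose words greedily. By Hoeffding's inequality, each excludes at most $2^ne^{-n/8}$ words.

*Proof of Lemma 8.* Put $m=\lceil30\ln(2r)\rceil$ and $W=3^{60m}$. For $d\in[0,W)$, let $\mathrm{ones}(d)$ count its ternary digits equal to 1. Define

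$$\mathcal D=\{d:19m\le\mathrm{ones}(d)\le21m\},\qquad\mathcal P=\{d:\mathrm{ones}(d)\le17m\}.$$

For uniform $d$, the count is binomial with mean $20m$. By Hoeffding's inequality, a deviation of at least $m$ in a given direction has probability at most $e^{-m/30}\le1/(2r)$. This gives both size bounds.

For $d\in\mathcal D$, choose $16m$ places at which $d$ has digit 1. Take $r\le e^{2m}$ binary words of length $16m$ at pairwise distance at least $4m$. Let $Y_d$ consist of the ternary numbers that have one of these words in the chosen places and zeros elsewhere.

No carries occur in $d+y$ or in $d+y-y'$, so these numbers lie in $[0,W)$. If $y\ne y'$, at least $4m$ digits of $d$ change from 1 to 0 or 2, and no new digit 1 appears. Hence $d+y-y'\in\mathcal P$. ∎

*Proof of Lemma 9.* For a binary word $x$ of length $n$, let $\bar x$ be its complement. Let $B(x)\subseteq[0,2^n)$ consist of the numbers whose nonzero binary digits lie in the support of $x$.

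Suppose that $x$ and $x'$ both have weight $n/2$ and share $k$ ones. Then they also share $k$ zeros. Counting the possible differences digit by digit gives

$$|B(x)-B(x')|\le3^k\,2^{n-2k}=(3/4)^k\,2^n.\tag{4}$$

Put $m=\lceil16\ln(16M)\rceil$ and $\theta=(3/4)^{m/4}$. Then

$$\theta\le\frac1{16M},\qquad\theta^{40}\le2^{-4m}.$$

Choose $M$ binary words of length $m$ at pairwise distance at least $m/4$. Append $m$ zeros to each to obtain words $v_i$, and let $x_i=v_i\bar v_i$. These words have length $4m$ and weight $2m$. For $i\ne j$, any $x\in\{x_i,\bar x_i\}$ and $x'\in\{x_j,\bar x_j\}$ share at least $m/4$ ones.

Let $x^*$ denote $x$ repeated 42 times. Put $H=2^{168m}$ and $g=H/2^{4m}$. For shifts $\eta_i\in[0,H)$ to be chosen below, define

$$S_i=\eta_i+B(x_i^*),\qquad T_i=\eta_i+H+B(\bar x_i^*).$$

These sets lie in $[0,3H)$, and $\max S_i<\min T_i$. Every element of $[0,H)$ is uniquely a sum of an element of $B(x_i^*)$ and an element of $B(\bar x_i^*)$. Since $-B(x_i^*)$ is a translate of $B(x_i^*)$, this proves (a).

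For $i\ne j$, inequality (4) gives

$$|Z_i-Z_j|\le4\theta^{42}H\le4\theta^2g\le g/M^2.$$

It remains to choose the shifts. We have $B(x^*)\subseteq gB(x)+[0,g)$. So, for $x,x'$ as above,

$$B(x^*)-B(x'^*)+(-g,g)\ \subseteq\ g\big(B(x)-B(x')\big)+(-2g,2g).$$

By (4), this set has at most $4g\cdot\theta2^{4m}=4\theta H$ elements. There are four choices of $(x,x')$. Once $\eta_j$ is fixed, at most $16\theta H\le H/M$ values of $\eta_i$ therefore put an element of $Z_i$ at distance less than $g$ from $Z_j$.

Choose the shifts one at a time, avoiding these values for all earlier $j$. Every element of $Z_i-Z_j$ then has absolute value in $[g,3H)$. Since $g\le H$, this proves (b). ∎
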